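\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\angles}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\Cons}{Consensus}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\vr}{vr}

\begin{document}

\title{Oracle--Communication Trade-off for Decentralized Composite Optimization in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Oracle--Communication Trade-off in Fixed Dimension}
\institute{}
\maketitle

\begin{abstract}
Decentralized methods with a consensus procedure pay a logarithmic communication overhead for each oracle call. We show that in fixed dimension this overhead is the price of using few oracle calls. Consider smooth strongly convex problems in $\R^d$ with a shared composite term, over time-varying networks with condition number $\chi$. Let $\kappa$ be the largest smoothness constant divided by the average strong convexity constant, and allow $p\ln(1/\eps)$ first-order oracle calls per node. If $p_0(d)\le p\le\kappa\le1/\eps$ and $\chi,\kappa$ exceed an absolute constant, the optimal number of communication rounds for deterministic methods is $\Theta(\chi d\ln\kappa\ln(1/\eps)/\ln p)$, with absolute constants. Messages and local computation are unrestricted. The lower bound extends to randomized methods when $\kappa\ge\chi^2$. The matching method averages inscribed ellipsoids.
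\end{abstract}

\section{Introduction}

Many applications of distributed optimization, such as source localization and parameter estimation in sensor networks, have a large number of agents and only a few decision variables. In a decentralized system each agent holds its own objective and exchanges messages with its neighbors in a graph that may change with time. A method is judged by the number of oracle calls per node and the number of communication rounds.

A simple way to design such a method is to take a centralized algorithm and run a consensus procedure after every oracle call. Rogozin, Novitskii and Gasnikov \cite{RNG} did this for composite problems. With $L_g$ and $\mu_g$ the averages of the local smoothness and strong convexity constants, their method makes $O(\sqrt{L_g/\mu_g}\ln(1/\eps))$ oracle calls. Each call is followed by $O(\chi\ln(1/\eps))$ rounds, where $\chi$ is the condition number of the network. The resulting number of rounds is proportional to $\ln^2(1/\eps)$, although their theorem displays a single logarithm.

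For smooth problems with common local constants, the optimal dimension-free methods need only $O(\chi)$ rounds per oracle call, and they are optimal in both resources at once. We ask whether the same is possible in fixed dimension, where $\Theta(\ln(1/\eps))$ oracle calls are necessary and sufficient for a centralized method \cite{NY}. The answer is negative.

\noindent\textbf{Related work}. Consensus subroutines go back to \cite{JXM}. Dimension-free lower bounds and optimal methods are given in \cite{Scaman,KSR} for static networks and in \cite{KGGR,LiLin} for time-varying ones. On static networks, the method of \cite{Ye} handles composite terms and global constants with an overhead that is logarithmic in the condition number.

The closest lower bounds are \cite{KKRY} for static networks and \cite{YK} for time-varying networks. They show that the logarithm of the ratio of local to global smoothness cannot be removed from dimension-free rates. The bound of \cite{YK} concerns linear-span methods, needs a dimension that grows with $\ln(1/\eps)$, and does not involve the oracle budget. Our networks are variants of those in \cite{KKRY,YK}, with the rotating stars of \cite{KGGR}. We also use the alternating split of a hard function from \cite{AS} and the nested resisting oracles of \cite{NY}.

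A related product of a diameter and a search depth appears in the tight bounds for distributed selection \cite{KLW}. Distributed cutting-plane methods were studied in \cite{BNA}. Our algorithm builds on inscribed ellipsoids \cite{TKE} and gradient tracking \cite{NOS}.

\noindent\textbf{Our contribution}. Let $L_l$ be the largest local smoothness constant and let $\kappa$ be a bound on $L_l/\mu_g$. Suppose that $\chi$ and $\kappa$ exceed an absolute constant and $\eps\le1/\kappa$. For deterministic methods with $p\ln(1/\eps)$ oracle calls per node, where $p_0(d)\le p\le\kappa$, we prove that the optimal number of rounds is
\begin{align}\label{eq:main}
\Theta\left(\chi\,d\;\frac{\ln\kappa}{\ln p}\,\ln\frac1\eps\right).
\end{align}
Hence, in fixed dimension, either $O(\ln(1/\eps))$ oracle calls or $O(\chi\ln(1/\eps))$ rounds can be achieved with constants independent of $\kappa$, but not both. To our knowledge this trade-off is new.

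The lower bound makes no span assumption. It also holds for randomized methods if $\kappa\ge\chi^2$. For $\kappa=1/\eps$ it shows that no deterministic method with the oracle complexity of \cite{RNG} avoids $\chi\ln^2(1/\eps)$ rounds, even on the real line.

The upper bound is a complexity result and is not meant as a practical method. It uses function values, exact local computations with the composite term, and messages of $O(dp)$ numbers. The threshold is $p_0(d)=e^{O(d^2\ln(2d))}$.

\section{Problem Statement}

We consider the problem
\begin{align}\label{eq:problem}
\min_{x\in Q}~ f(x)+g(x),\qquad f(x)=\frac1m\sum_{i=1}^m f_i(x).
\end{align}
Node $i$ has an oracle that returns $f_i(x)$ and $\nabla f_i(x)$ for any $x\in\R^d$. The closed convex set $Q$ and the proper closed convex function $g$ are known to all nodes. The solution is denoted $x^*$.

\subsection{Notation}

We use the Euclidean norm for vectors and the Frobenius norm for matrices. The closed unit ball is $\BB$, and $U(z,\varrho)$ is the open ball with center $z$ and radius $\varrho$. The volume radius of a convex body is $\vr(S)=(\vol S/\vol\BB)^{1/d}$.

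For a collection $v=(v_1,\dots,v_m)$ we put $\bar v=\frac1m\sum_i v_i$ and $\norm{v}_m^2=\frac1m\sum_i\norm{v_i}^2$. A single vector subtracted from a collection is subtracted from each entry. The \emph{spread} of $v$ is $\norm{v-\bar v}_m$. We write $\nabla F(v)=(\nabla f_i(v_i))_{i=1}^m$, and $\nabla F(x)=(\nabla f_i(x))_{i=1}^m$ for a single point $x$. Throughout, $n=\ln(1/\eps)$, and the constants in $O$, $\Omega$, $\Theta$ in the remaining sections are absolute.

\subsection{Objective Functions}

\begin{assumption}\label{as:f}
Each $f_i$ is $L_i$-smooth and $\mu_i$-strongly convex on $\R^d$, with $\mu_i\ge0$. The constants $L_l=\max_iL_i$ and $\mu_g=\frac1m\sum_i\mu_i$ satisfy $L_l\le L$ and $\mu_g\ge\mu>0$.
\end{assumption}
We put $\kappa=L/\mu$ and $L_g=\frac1m\sum_iL_i$.

\begin{assumption}\label{as:init}
The nodes share a point $x^0$ such that $\norm{x^0-x^*}\le R$ and the spread of $\nabla F(x^0)$ is at most $LR$.
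\end{assumption}
Every problem satisfies Assumption~\ref{as:init} for some $R$. Outputs $x=(x_1,\dots,x_m)$ form an \emph{$\eps$-solution} if $\norm{x-x^*}_m\le\eps R$.

\subsection{Communication Network}

\begin{assumption}\label{as:net}
In round $k$ the nodes are connected by an undirected graph with mixing matrix $W^k$. Off-diagonal entries of $W^k$ vanish outside the edges, all row and column sums equal one, and the operator norm of $W^k-\frac1m\mathbf 1\mathbf 1^\top$ is at most $1-\chi^{-1}$.
\end{assumption}
Let $\Cons(v,T)$ be the result of applying $T$ consecutive mixing matrices to $v$. This operation preserves $\bar v$ and multiplies the spread by at most $e^{-T/\chi}$. The entries $v_i$ may lie in any finite-dimensional space with any inner product.

\subsection{Decentralized Methods}

A method alternates local stages and communication rounds. In a local stage a node makes adaptive oracle calls and arbitrary computations. In a round it sends arbitrary messages to its current neighbors. The parameters $d,L,\mu,\chi,R,\eps$ are known. In the lower bound the nodes may also know their indices and the whole sequence of graphs.

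A method has complexity $(N_{comp},N_{comm})$ if, for every $m$ and every instance satisfying Assumptions~\ref{as:f}--\ref{as:net}, it returns an $\eps$-solution after at most $N_{comp}$ oracle calls per node and $N_{comm}$ rounds. A randomized method must always respect these budgets and succeed with probability at least $2/3$.

\section{Hard Networks and Objectives}

We first need two small groups of nodes that are far apart.

\begin{lemma}\label{lem:net}
Let $s\ge1$ be an integer, let $q$ be a sufficiently large even integer, and put $\tau=s\lfloor\log_2q-4\rfloor$. There is a network with $m\le2qs$ nodes that satisfies Assumption~\ref{as:net} with $\chi=240s$ and contains two disjoint sets of $s$ nodes, such that no information can pass from either set to the other within $\tau$ consecutive rounds. The same holds for a static network with a symmetric mixing matrix and $\chi=372s^2$.
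\end{lemma}
\begin{proof}
For every large even $q$ there is a $3$-regular graph on $q$ vertices whose Laplacian has spectral gap at least $1/10$ \cite{Friedman}. A ball of radius $k$ in it has at most $3\cdot2^k$ vertices. So two of its vertices are at distance at least $\log_2q-2$.

Replace each vertex $v$ by a cluster of $s$ nodes, which take turns as the \emph{hub} in cyclic order, one per round. Join the hub to the rest of its cluster with weight $1/(4s)$. Join hubs of adjacent clusters with weight $1/12$. Let $W^k$ be the identity minus the weighted Laplacian. Weighted degrees are at most $1/2$, so the spectrum of $W^k$ lies in $[0,1]$.

Take real values $x_i$ at the nodes, and let $y_v$ be the value at the hub of cluster $v$. Then
\begin{align*}
\sum_i(x_i-\bar x)^2
&\le2\sum_v\sum_{i\in v}(x_i-y_v)^2+2s\sum_v(y_v-\bar y)^2\\
&\le2\sum_v\sum_{i\in v}(x_i-y_v)^2+20s\sum_{v\sim v'}(y_v-y_{v'})^2
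\le240s\;x^\top(I-W^k)x.
\end{align*}
This gives $\chi=240s$.

Suppose that some information first enters a cluster in round $t$. The hubs of rounds $t,\dots,t+s-1$ are distinct. From round $t$ until its own turn, each of them hears only from the preceding hubs. By induction each is uninformed at the start of its turn. Hence the information cannot leave the cluster before round $t+s$. The clusters of the two distant vertices are therefore the required sets.

For the static network, replace each edge by a path with $s$ edges. Let $\cE$ be the Laplacian form of the new graph, and let $W$ be the identity minus one sixth of its Laplacian. Assign each new node to an end of its path, so that each group has at most $3s$ nodes. The same decomposition and the Cauchy--Schwarz inequality along the paths give $\sum_i(x_i-\bar x)^2\le2s^2\cE+6s\cdot10s\,\cE=62s^2\cE$. For each of the two distant vertices, take the first $s$ nodes of a path starting at it. \qed
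\end{proof}

The objectives move the minimizer through a sequence of nested balls. Fix a smooth function $\omega:\R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[3/4,\infty)$. For balls $I_j=U(z_j,\varrho_j)$ define
\begin{align*}
b_j(x)=-\angles{z_j-z_{j-1},\,x-z_{j-1}}\;\omega\big(\norm{x-z_{j-1}}/\varrho_{j-1}\big).
\end{align*}
This function has compact support in $I_{j-1}$ and is affine on $U(z_{j-1},\varrho_{j-1}/2)$. Since the cutoff is radial, the operator norm of $\nabla^2b_j$ is at most $C_0\norm{z_j-z_{j-1}}/\varrho_{j-1}$ for an absolute constant $C_0\ge1$.

Put $\alpha=1/(12C_0)$. We call $I_0,\dots,I_M$ a \emph{chain} if $I_0=U(0,1)$ and $I_j\subseteq U(z_{j-1},\alpha\varrho_{j-1})$ for all $j\ge1$.

\begin{lemma}\label{lem:obj}
Let $V_1,V_2$ be disjoint sets of $\sigma$ nodes, and let $m\le2\kappa\sigma/3$. Take a chain $I_0,\dots,I_M$ and sets $H_j\subseteq V_1\cup V_2$ with $|H_j|\ge\sigma/2$. Put $\Lambda=\mu m/\sigma$, $\bar\Lambda=(3-2\sigma/m)\mu$ and
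\begin{align*}
f_i(x)=\begin{cases}
\frac\Lambda2\norm x^2+\sum_{j:\,i\in H_j}\frac{m\bar\Lambda}{|H_j|}\,b_j(x),& i\in V_1\cup V_2,\\[2pt]
\frac\mu2\norm x^2,&\text{otherwise.}
\end{cases}
\end{align*}
With $g=0$, $Q=\R^d$, $x^0=0$ and $R=1$, Assumptions~\ref{as:f} and~\ref{as:init} hold. Moreover, $\mu_i\ge\mu$ for all $i$, $L_g\le4\mu$, and $x^*=z_M$.
\end{lemma}
\begin{proof}
The Hessians of the $b_j$ are supported in disjoint shells, and the coefficients of the $b_j$ are at most $6\Lambda$. So the Hessian of the sum over $j$ has operator norm at most $6\Lambda C_0\alpha=\Lambda/2$. For $i\in V_1\cup V_2$ we may thus take $\mu_i=\Lambda/2\ge\mu$ and $L_i=3\Lambda/2\le L$. This also gives $L_g\le4\mu$.

The sum over $j$ vanishes outside $I_0$, so $\norm{\nabla f_i(0)}\le\Lambda/2\le L$. Finally, $f(x)=\bar\Lambda\big(\frac12\norm x^2+\sum_jb_j(x)\big)$ and $\nabla b_j(z_M)=z_{j-1}-z_j$ for every $j$. Hence $\nabla f(z_M)=0$. \qed
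\end{proof}

We will use the following packing fact. For every real $K\ge1$,
\begin{align}\label{eq:pack}
U(z,\alpha\varrho)\text{ contains at least $K$ disjoint open balls of radius }\frac{\alpha\varrho}{4K^{1/d}}.
\end{align}
To see this, take a maximal $\alpha\varrho/(2K^{1/d})$-separated subset of $z+(\alpha\varrho/2)\BB$ and compare volumes.

\section{Lower Bound}

Fix a method with $N_{comp}\le pn$, where $p\ge1$, and a network from Lemma~\ref{lem:net}. Choose $V_1$ and $V_2$ of size $\sigma$ inside the two distant sets, and consider the instances of Lemma~\ref{lem:obj}. The functions outside $V_1\cup V_2$ are the same in all of them. From now on a \emph{query} means an oracle call made in $V_1\cup V_2$.

Divide the local stages into periods of $\tau$ stages. Within a period, the queries of $V_1$ do not depend on the answers received by $V_2$ in that period, and conversely. List the queries period by period, with those of $V_1$ before those of $V_2$. We obtain
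\begin{align}\label{eq:J}
J=2\lfloor N_{comm}/\tau\rfloor+2
\end{align}
\emph{blocks}, possibly empty, that belong alternately to $V_1$ and $V_2$. Once the random bits are fixed, each query is determined by the earlier answers in this list, and the outputs are determined by all the answers.

\begin{lemma}\label{lem:det}
If the method is deterministic, then $J=\Omega\big(n/(1+d^{-1}\ln p)\big)$.
\end{lemma}
\begin{proof}
Let $V_{(j)}$ be $V_1$ for odd $j$ and $V_2$ for even $j$. Let $\sigma\nu_j$ be the number of queries in block $j$, with $\nu_0=0$. We choose $I_j$ and $H_j$ just before block $j$, and answer that block according to the instance built from $b_1,\dots,b_j$. We maintain the property
\begin{align}\label{eq:fresh}
\text{before block $j$, the set $V_{(j)}$ has made at most $\sigma/2$ queries in $I_{j-1}$.}
\end{align}
It is trivial for $j=1$ and $j=2$.

Consider the moment before block $j$. The other set $V_{(j+1)}$ has made at most $\sigma/2+\sigma\nu_{j-1}$ queries in $I_{j-1}$. This is trivial for $j=1$, and for $j\ge2$ it follows from \eqref{eq:fresh} for $j-1$. Apply \eqref{eq:pack} to $I_{j-1}$ with $K=1+2\nu_{j-1}$, and let $I_j$ be a ball that contains at most $\sigma/2$ of these queries. As $V_{(j+1)}$ makes no queries in block $j$, property \eqref{eq:fresh} holds for $j+1$.

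Let $H_j$ consist of the nodes of $V_{(j)}$ that have made no query in $I_{j-1}$. By \eqref{eq:fresh} we have $|H_j|\ge\sigma/2$. Adding $b_j$ at these nodes changes no earlier answer. So the answers always agree with a valid instance, and $\sum_j\nu_j\le2pn$.

After block $J$, property \eqref{eq:fresh} lets us add one more term in the same way. We may take $I_{J+1}$ to be either of the balls $U(z_J\pm\frac\alpha2\varrho_Je_1,\frac\alpha2\varrho_J)$. The two instances give the same outputs, and their minimizers are $\alpha\varrho_J$ apart. Therefore $2\eps\ge\alpha\varrho_J$. By concavity of the logarithm,
\begin{align*}
n\le\ln\frac2\alpha+\sum_{j=1}^J\Big(\ln\frac4\alpha+\frac{\ln(1+2\nu_{j-1})}d\Big)
\le2J\ln\frac4\alpha+\frac Jd\ln\Big(1+\frac{4pn}J\Big).
\end{align*}
For $t=n/J$ this gives $t\le2\ln(4/\alpha)+d^{-1}\ln p+\ln(1+4t)$. Since $\ln(1+4t)\le t/2+2$, we get $t=O(1+d^{-1}\ln p)$. \qed
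\end{proof}

\begin{lemma}\label{lem:rand}
If $\sigma=1$, the bound of Lemma~\ref{lem:det} also holds for randomized methods.
\end{lemma}
\begin{proof}
Let $K=\lceil C_1p^8\rceil$ for a large absolute constant $C_1$, and put $\rho=\alpha/(4K^{1/d})$. Let $M$ be the largest integer with $\rho^M>\eps$. Then $n\le(M+1)\ln(1/\rho)$ and $\ln(1/\rho)=O(1+d^{-1}\ln p)$. So it suffices to prove $M<2J$. Suppose that $M\ge2J$.

Use \eqref{eq:pack} to build a $K$-ary tree of balls of depth $M$ with root $U(0,1)$. Balls at depth $k$ are disjoint and have radius $\rho^k$. A string $\xi\in\{1,\dots,K\}^M$ selects a chain. Give $b_k$ to $V_1$ for odd $k$ and to $V_2$ for even $k$. Fix the random bits of the method. We count the strings on which it succeeds.

There are at most $N=\lfloor2pn\rfloor$ queries. Append the mean of the outputs as one more query, which gets no answer. On success this point lies in $I_M$. For each $k$, let $t_k$ be the number of the first query that lies in $I_k$, or lies in $I_{k-1}$ and is made by the owner of $b_k$. Call $k$ \emph{guessed} if this query lies in $I_k$, and \emph{read} otherwise. Query $t_{k+1}$ lies in $I_k$, so $t_1\le\dots\le t_M$.

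If $k$ and $k+1$ are both read, they are read by different nodes and hence in different blocks. There are at most $J-1$ such pairs. So the number of read indices exceeds the number of guessed ones by at most $J$. In particular, at most $3M/4$ indices are read.

The string $\xi$ can be recovered from the sequence $(t_k)$, the set of read indices, and the digits $\xi_k$ at these indices. Indeed, replay the method. At query $t$, the guessed digits with $t_k=t$ are determined by the query point. The answer involves only terms $b_k$ with $t_k\le t$, and these depend only on digits already recovered. So the replay can continue.

The fraction of successful strings is therefore at most
\begin{align*}
\binom{N+M}M2^MK^{-M/4}\le\Big(\frac{2e(1+N/M)}{K^{1/4}}\Big)^M\le2^{-M}.
\end{align*}
The last step holds for large $C_1$ because $N/M\le4p\ln(4K/\alpha)$. Averaging over the random bits contradicts the success probability $2/3$. \qed
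\end{proof}

\begin{theorem}\label{th:lower}
There is an absolute constant $C$ with the following property. Let $d\ge1$, $p\ge1$, $\chi\ge C$ and $C\le\kappa\le1/\eps$. Every deterministic method with $N_{comp}\le p\ln(1/\eps)$ has
\begin{align*}
N_{comm}=\Omega\left(\chi\Big(1+\frac{d\ln\kappa}{d+\ln p}\Big)\ln\frac1\eps\right).
\end{align*}
If $\kappa\ge\chi^2$, the same holds for randomized methods. Both statements remain true if the instances are restricted to $g=0$, $Q=\R^d$, $\min_i\mu_i\ge\mu$ and $L_g\le4\mu$.
\end{theorem}
\begin{proof}
We use Lemma~\ref{lem:net} twice, with $s=\lfloor\chi/240\rfloor$.

First let $q$ be the largest even integer not exceeding $\eps^{-1/2}$. Put $f_i=\frac\mu2\norm{x\mp e_1}^2$ on the first distant set and $f_i=\frac\mu2\norm x^2$ elsewhere, with $x^0=0$ and $R=1$. The two choices of sign give $x^*=\pm(s/m)e_1$. If $N_{comm}\le\tau$, then for fixed random bits the second set has the same outputs in both cases. Since $(s/m)^{3/2}\ge(2q)^{-3/2}>\eps$, the method fails in at least one case. Thus, for deterministic and randomized methods,
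\begin{align}\label{eq:basic}
N_{comm}=\Omega(\chi n).
\end{align}

Now let $q$ be the largest even integer not exceeding $\sqrt\kappa$, so that $\tau=\Theta(\chi\ln\kappa)$. Take $\sigma=s$ in the deterministic case and $\sigma=1$ in the randomized case. In both cases $m\le2s\sqrt\kappa\le2\kappa\sigma/3$, where for $\sigma=1$ we use $\kappa\ge\chi^2$. By \eqref{eq:J} and Lemmas~\ref{lem:det} and~\ref{lem:rand},
\begin{align*}
N_{comm}+\tau\ge\frac{\tau J}2=\Omega\Big(\frac{\chi n\ln\kappa}{1+d^{-1}\ln p}\Big).
\end{align*}
Since $\ln\kappa\le n$, bound \eqref{eq:basic} gives $\tau=O(N_{comm})$, and the theorem follows. \qed
\end{proof}

\section{Inexact Model Framework}

The matching method localizes the solution by ellipsoids. The difficulty is that the nodes never have exactly the same data, so they may compute quite different ellipsoids. Moreover, a consensus run whose length does not depend on $m$ may leave a few nodes with large errors. We use the fact that acceptable ellipsoids form a convex set, which allows the nodes to average them.

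Redefine $g$ to be $+\infty$ outside $Q\cap(x^0+R\BB)$. This does not change $x^*$. For $t,r>0$ put
\begin{align*}
\cK(t)=\{x:~(f+g)(x)\le(f+g)(x^*)+t\},\qquad S_r=\cK(Lr^2)+r\BB.
\end{align*}
By strong convexity,
\begin{align}\label{eq:balls}
x^*+r\BB\subseteq S_r\subseteq x^*+3\sqrt\kappa\,r\BB.
\end{align}
A pair $(c,B)$, with $B$ symmetric and positive definite, is called \emph{$r$-valid} if
\begin{align*}
c+B\BB\subseteq S_r,\qquad(\det B)^{1/d}\ge\frac{\vr(S_r)}{50d}.
\end{align*}
Put $a=2d(50d)^d$. Every $r$-valid pair satisfies
\begin{align}\label{eq:dilate}
S_r\subseteq c+aB\BB.
\end{align}
To check this, map the ellipsoid to $\BB$. The image of $S_r$ has volume at most $(50d)^d\vol\BB$. If it contains a point of norm $t$, it contains a cone of height $t$ over an equatorial disc, whose volume is at least $t\vol\BB/(2d)$. Hence $t\le a$.

Define $p_0(d)=(180a\sqrt d)^{3d}$. For $p\ge p_0(d)$ put
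\begin{align*}
\theta=p^{-1/(3d)},\qquad\eta=\frac{\theta^2}{20},\qquad\cZ=\frac\eta{\sqrt d}\,\mathbb Z^d\cap4a\BB.
\end{align*}
Then $1/\theta\ge180a\sqrt d$ and $|\cZ|\le(9a\sqrt d/\eta)^d\le\theta^{-3d}=p$. The next lemma shows that approximate tangents on this grid suffice to pass from scale $r$ to scale $\theta r$.

\begin{lemma}\label{lem:model}
Let $(c,B)$ be $r$-valid, and for $w\in\cZ$ let $\ell_w$ be the tangent affine function of $f$ at $c+Bw$. Let $D$ be a compact convex set with $c+aB\BB\subseteq D\subseteq c+3aB\BB$, and let $\norm{c'-c}\le r$. Let $\phi:\R^d\to\R$ be convex and suppose that, up to an additive constant, $|\phi-\max_w\ell_w|\le\eta Lr^2$ on $D$. Define
\begin{align}\label{eq:rule}
\begin{split}
Y&=\big\{x\in D:~(\phi+g)(x)\le\min\nolimits_D(\phi+g)+11\eta Lr^2\big\},\\
G&=(1-\eta)Y+\eta c'+\tfrac{\theta r}4\BB.
\end{split}
\end{align}
Then $G\subseteq\cK(L\theta^2r^2)+\frac{\theta r}2\BB$ and $\vr(G)\ge\vr(S_{\theta r})/25$.
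\end{lemma}
\begin{proof}
Take the additive constant to be zero. Subtract the tangent of $f$ at $x^*$ from $f$, $\phi$ and all $\ell_w$, add it to $g$, and shift $g$ by a constant. By optimality of $x^*$, we may then assume that $f$ and $g$ are nonnegative and vanish at $x^*$. Write $\Delta=Lr^2$.

Since $c\in S_r$, there is $\hat c\in\cK(\Delta)$ with $\norm{\hat c-c}\le r$. Then $\hat c+B\BB\subseteq\cK(\Delta)+2r\BB$. A nonnegative $L$-smooth function satisfies $\norm{\nabla f}^2\le2Lf$, and hence $f(y)\le2f(y')+L\norm{y-y'}^2$. Therefore
\begin{align}\label{eq:six}
f\le6\Delta\quad\text{on }\hat c+B\BB.
\end{align}

Take $x\in D$ and put $\hat x=(1-\eta)x+\eta\hat c$. By \eqref{eq:dilate} we have $\hat c\in D$, so $\hat x=c+Bw'$ with $\norm{w'}\le3a$. The point $w'$ is a convex combination of the vertices $w$ of its grid cell, which lie in $\cZ$ and satisfy $\norm{w-w'}\le\eta$. For each of them, $c+Bw=(1-\eta)x+\eta y$ with $y\in\hat c+B\BB$. Using $\ell_w\le f$ and \eqref{eq:six},
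\begin{align*}
f(c+Bw)=(1-\eta)\ell_w(x)+\eta\ell_w(y)\le(1-\eta)\phi(x)+7\eta\Delta.
\end{align*}
By convexity $f(\hat x)$ obeys the same bound. Also $g(\hat x)\le(1-\eta)g(x)+\eta\Delta$. Thus
\begin{align}\label{eq:key}
0\le(f+g)(\hat x)\le(1-\eta)(\phi+g)(x)+8\eta\Delta\qquad\text{for all }x\in D.
\end{align}

On the other hand, $\phi\le f+\eta\Delta$ on $D$. Together with \eqref{eq:key}, this places $\min_D(\phi+g)$ in $[-9\eta\Delta,\eta\Delta]$. It follows that $\cK(\eta\Delta)\subseteq Y$ and that $\phi+g\le12\eta\Delta$ on $Y$. By \eqref{eq:key},
\begin{align*}
(1-\eta)Y+\eta\hat c\subseteq\cK(20\eta\Delta)=\cK(L\theta^2r^2).
\end{align*}
Since $\eta\norm{c'-\hat c}\le2\eta r\le\theta r/4$, the first claim follows.

By convexity, $\cK(\eta\Delta)$ contains a translate of $\frac1{20}\cK(20\eta\Delta)$. As $(1-\eta)/20\ge1/25$, the set $G$ contains a translate of $\frac1{25}S_{\theta r}$. This proves the second claim. \qed
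\end{proof}

\section{Matching Algorithm and Convergence}

\begin{algorithm}[H]
\caption{Ellipsoid averaging with consensus subroutine}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $c_i=x^0$, $B_i=RI$, $u_i=y_i=0$, $r=2R$, $T=\lceil8\chi\ln(\kappa p)\rceil$
\FOR{$k=1,\dots,N$}
\STATE\label{st:avg} $(c,B)\leftarrow\Cons((c,B),T)$; project each $B_i$ onto $\{A:0\preceq A\preceq3\sqrt\kappa\,rI\}$
\STATE For each $w\in\cZ$ compute the tangent $\ell_{i,w}$ of $f_i$ at $c_i+B_iw$
\STATE\label{st:track} $\big(u,(e_{\cdot,w})_{w}\big)\leftarrow\Cons\big((u+\nabla F(c)-y,\,(\ell_{\cdot,w}-\ell_{\cdot,0})_{w}),T\big)$; \ $y\leftarrow\nabla F(c)$
\STATE $\phi_i(x)=\angles{u_i,x}+\max_we_{i,w}(x)$; \ $D_i=c_i+2aB_i\BB$
\STATE Form $G_i$ by \eqref{eq:rule} with $\phi=\phi_i$, $D=D_i$, $c'=c_i$
\STATE\label{st:john} Replace $(c_i,B_i)$ so that $c_i+B_i\BB$, $B_i\succ0$, is the largest-volume ellipsoid in $G_i$
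\STATE $r\leftarrow\theta r$
\ENDFOR
\STATE Return the entries of $\Cons(c,T)$, projected onto $Q$
\end{algorithmic}
\end{algorithm}

Affine functions are averaged through their $d+1$ coefficients. If $g\equiv+\infty$ on $D_i$, we take $Y=D_i$ in \eqref{eq:rule}. Put $\Gamma=\kappa p$ and $\lambda=\Gamma^{-8}$. Each consensus run multiplies spreads by at most $\lambda$. The choice of $p_0(d)$ gives
\begin{align}\label{eq:Gamma}
\Gamma\ge\max\big\{15a\sqrt\kappa,~1/\eta,~2\sqrt d/\theta,~3\sqrt{2p}\big\}.
\end{align}

\begin{lemma}\label{lem:inv}
Initially and after every iteration of Algorithm~\ref{alg}:
\begin{enumerate}
\item[(i)] the pair $(\bar c,\bar B)$ is $r$-valid;
\item[(ii)] $\norm{c-\bar c}_m+\|B-\bar B\|_m\le\Gamma^2r$;
\item[(iii)] $\bar u=\bar y$, and the spread of $u-y+\nabla F(x^*)$ is at most $\Gamma^2Lr$.
\end{enumerate}
\end{lemma}
\begin{proof}
Initially $x^0+R\BB\subseteq S_{2R}\subseteq x^0+3R\BB$, which gives (i). Claim (ii) is trivial, and (iii) follows from Assumption~\ref{as:init}.

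Suppose the claims hold at the start of an iteration, and let $\bar c,\bar B$ be the means at that moment. Below, $c_i,B_i$ are the values after line~\ref{st:avg}, and $c_i^+,B_i^+$ are the values after line~\ref{st:john}.

First, we bound the errors in the local models. By \eqref{eq:balls}, $\bar B$ belongs to the convex set onto which we project. Hence
\begin{align}\label{eq:close}
\norm{c-\bar c}_m+\|B-\bar B\|_m\le\lambda\Gamma^2r,\qquad\norm{c-x^*}_m\le4\sqrt\kappa\,r.
\end{align}
Put $X=x^*+\Gamma r\BB$. By \eqref{eq:Gamma}, $\bar c+4a\bar B\BB\subseteq X$, and $\norm{B_iw}\le\Gamma r$ for all $i$ and $w\in\cZ$. The tangents of an $L$-smooth function at points $z$ and $z'$ differ at $x$ by at most
\begin{align}\label{eq:tangent}
\tfrac L2\norm{z-z'}^2+L\norm{z-z'}\norm{x-z'}.
\end{align}

Let $\ell_w$ be the tangent of $f$ at $\bar c+\bar Bw$. After line~\ref{st:track} we have $\bar e_w=\bar\ell_w-\bar\ell_0$ and $\bar u=\nabla\bar\ell_0$. So, up to a constant independent of $w$ and $x$,
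\begin{align*}
\angles{u_i,x}+e_{i,w}(x)-\ell_w(x)=(\bar\ell_w-\ell_w)(x)+(e_{i,w}-\bar e_w)(x)+\angles{u_i-\bar u,x-x^*}.
\end{align*}
We estimate the three terms uniformly over $x\in X$ and $w\in\cZ$.
\begin{itemize}
\item The points $c_i+B_iw$ are within $\lambda\Gamma^3r$ of $\bar c+\bar Bw$ in the norm $\norm\cdot_m$. By \eqref{eq:tangent}, the first term is at most $3\lambda\Gamma^4Lr^2$ in absolute value.
\item Equip affine functions with the Euclidean norm $\big(e(x^*)^2+\Gamma^2r^2\norm{\nabla e}^2\big)^{1/2}$. It lies between $2^{-1/2}\sup_X|e|$ and $\sup_X|e|$. By \eqref{eq:close} and \eqref{eq:tangent}, $\norm{\ell_{\cdot,w}-\ell_{\cdot,0}}_m\le3\Gamma^2Lr^2$. Summing squares over $w$, the supremum of the second term has root mean square over $i$ at most $3\sqrt{2p}\,\lambda\Gamma^2Lr^2\le\lambda\Gamma^3Lr^2$.
\item By (iii) and \eqref{eq:close}, the first input in line~\ref{st:track} has spread at most $2\Gamma^2Lr$. So the supremum of the third term has root mean square at most $2\lambda\Gamma^3Lr^2$.
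\end{itemize}
Let $\delta_i$ be the sum of the three suprema divided by $Lr^2$, plus $(\norm{c_i-\bar c}+\|B_i-\bar B\|)/r$. Then $\norm\delta_m\le\lambda\Gamma^5=\Gamma^{-3}$. Call node $i$ \emph{good} if $\delta_i\le1/\Gamma$, and \emph{bad} otherwise. The fraction $\beta$ of bad nodes is at most $\Gamma^{-4}$.

Second, we apply Lemma~\ref{lem:model} at a good node. On a unit vector $v$, the support functions of $D_i$ and $\bar c+2a\bar B\BB$ differ by at most $2ar/\Gamma\le r$. By \eqref{eq:balls} and \eqref{eq:dilate}, $r\le a\|\bar Bv\|$. Hence $\bar c+a\bar B\BB\subseteq D_i\subseteq\bar c+3a\bar B\BB$. As $\delta_i\le\eta$, all conditions of the lemma hold. By John's theorem \cite{John}, the largest ellipsoid in a convex body $G$ has volume radius at least $\vr(G)/d$. So every good node satisfies
\begin{align}\label{eq:good}
c_i^++B_i^+\BB\subseteq S':=\cK(L\theta^2r^2)+\tfrac{\theta r}2\BB,\qquad(\det B_i^+)^{1/d}\ge\frac{\vr(S_{\theta r})}{25d}.
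\end{align}

Third, we average. At every node, good or bad, $G_i\subseteq D_i+r\BB$. So the new ellipsoid lies in $x^*+\gamma_i\BB$, where $\gamma_i=\norm{c_i-x^*}+6a\sqrt\kappa\,r+r$. By \eqref{eq:Gamma} and \eqref{eq:close}, $\norm\gamma_m\le\Gamma r$.

Fix $v\in\BB$ and consider the mean of the points $c_i^++B_i^+v$. If we replace the points of the bad nodes by $x^*$, the mean lies in the convex set $S'$. By the Cauchy--Schwarz inequality, this replacement moves the mean by at most $\sqrt\beta\,\Gamma r\le r/\Gamma\le\theta r/2$. Thus $\bar c^++\bar B^+\BB\subseteq S_{\theta r}$.

The function $\det^{1/d}$ is concave on positive semidefinite matrices, and $\beta\le1/2$. So \eqref{eq:good} gives $(\det\bar B^+)^{1/d}\ge\vr(S_{\theta r})/(50d)$. This proves (i).

Finally, the spreads of $c^+$ and $B^+$ sum to at most $(1+\sqrt d)\Gamma r\le\Gamma^2\theta r$, which is (ii). Line~\ref{st:track} preserves $\bar u=\bar y$. After it, the spread of $u-y+\nabla F(x^*)$ is at most $2\lambda\Gamma^2Lr+4\sqrt\kappa\,Lr\le\Gamma^2L\theta r$, which is (iii). \qed
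\end{proof}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:f}--\ref{as:net} hold and $p_0(d)\le p\le\kappa\le1/\eps$. Algorithm~\ref{alg} with $N=\lceil2n/\ln(1/\theta)\rceil$ returns an $\eps$-solution using
\begin{align*}
N_{comp}\le p\ln\frac1\eps,\qquad N_{comm}=O\left(\chi\,d\;\frac{\ln\kappa}{\ln p}\,\ln\frac1\eps\right).
\end{align*}
\end{theorem}
\begin{proof}
At the end $r=2R\theta^N\le2R\eps^2$. By Lemma~\ref{lem:inv}, as in \eqref{eq:close}, the output error is at most $4\sqrt\kappa\,r\le8\sqrt\kappa\,\eps^2R\le\eps R$.

Since $3\le\ln(1/\theta)\le n$, we have $N\le3n/\ln(1/\theta)=9dn/\ln p$ and $N\le n$. An iteration makes $|\cZ|\le p$ oracle calls per node, including the call at $c_i$. The number of rounds is $(2N+1)T$, and $T=O(\chi\ln\kappa)$. \qed
\end{proof}

Since $\ln p_0(d)\ge d$, Theorems~\ref{th:lower} and~\ref{th:upper} together prove \eqref{eq:main}. The hard instances have $L_g\le4\mu_g$, so the theorems also apply at the oracle budget of \cite{RNG}.

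\begin{corollary}
Let $\chi\ge C$ and $C\le\kappa\le1/\eps$. Consider deterministic methods for instances with $L_g/\mu_g\le\kappa_g$.
\begin{enumerate}
\item If $p_0(d)^2\le\kappa_g\le\kappa$, the optimal number of rounds with $\sqrt{\kappa_g}\ln(1/\eps)$ oracle calls per node is $\Theta\big(\chi d\ln(1/\eps)\ln\kappa/\ln\kappa_g\big)$.
\item If $d=1$, $\kappa_g=4$ and $\kappa=1/\eps$, every method with $O(\ln(1/\eps))$ oracle calls per node needs $\Omega(\chi\ln^2(1/\eps))$ rounds.
\end{enumerate}
\end{corollary}

Without strong convexity, the squared logarithm is the exact order for a class that does not depend on $\eps$.

\begin{corollary}
Let $g=0$ and $Q=\R^d$, let each $f_i$ be convex and $L$-smooth, and let Assumptions~\ref{as:init} and~\ref{as:net} hold for some minimizer $x^*$. Require $\frac1m\sum_if(x_i)-f(x^*)\le\eps LR^2$. If $\chi\ge C$, $\eps$ is below an absolute constant, and $2p_0(d)\le p\le1/\eps$, then the optimal number of rounds for deterministic methods with $p\ln(1/\eps)$ oracle calls per node is $\Theta\big(\chi d\ln^2(1/\eps)/\ln p\big)$.
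\end{corollary}
\begin{proof}
On strongly convex instances with $\kappa=\eps^{-1/4}$, the requirement implies $\norm{x-x^*}_m\le\sqrt{2\kappa\eps}\,R\le\eps^{1/4}R$. Theorem~\ref{th:lower} with accuracy $\eps^{1/4}$ and parameter $4p$ gives the lower bound.

For the upper bound, add $\frac{\eps L}2\|x-x^0\|^2$ to each $f_i$. The new minimizer $x_\eps$ lies within $R$ of $x^0$, and $f(x)-f(x^*)\le\eps LR^2/2+L\norm{x-x_\eps}^2$ for all $x$. Apply Theorem~\ref{th:upper} with $\kappa=2/\eps$, accuracy $\eps/2$ and parameter $p/2$. \qed
\end{proof}

\begin{remark}
For static networks with a symmetric mixing matrix, both theorems hold with $\sqrt\chi$ in place of $\chi$ in the bounds on $N_{comm}$. For the lower bound, use the static network of Lemma~\ref{lem:net} with $s=\lfloor\sqrt{\chi/372}\rfloor$. For the upper bound, use Chebyshev acceleration \cite{Scaman}, which preserves means and multiplies spreads by at most $\lambda$ in $O(\sqrt\chi\ln(2/\lambda))$ rounds.
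\end{remark}

\section{Conclusion}

In fixed dimension, the logarithmic overhead of a consensus procedure cannot be removed without extra oracle calls. For $p_0(d)\le p\le\kappa\le1/\eps$ and large enough $\chi,\kappa$, formula \eqref{eq:main} gives the trade-off for deterministic methods up to absolute constants. Outside this range of $p$ we have not determined the dependence on $d$. The randomized complexity for $\kappa<\chi^2$ also remains open.

\end{document}
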